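# A Nonlinear Theorem of the Alternative with a Single Sequence or Curve of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theorem of the alternative of Heinecke and Oettli for convex systems supplies a new approximate multiplier for each finite set of points. We show that one sequence of multipliers serves any set of countable dimension, without regularity, closedness or semicontinuity assumptions. No set of larger dimension has this property for all data. For a pointed constraint cone in finite dimensions, the sequence can always be replaced by a Laurent polynomial curve in the polar cone if and only if the cone satisfies a Hölder condition. For the cone of positive semidefinite $n\times n$ matrices, the least degree that suffices for all systems is $2^{n-2}(n^2-n+2)$.

## 1. Introduction and Problem Statement

Our standing *assumptions* are these:

> $X,Y,Z$ are real topological vector spaces, and $Y$ is locally convex;
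> $P\subset Y$ and $Q\subset Z$ are convex cones containing $0$, $P$ is closed, and $\operatorname{int}Q\ne\emptyset$;
> $C\subset X$ is nonempty and convex;
> $f:C\to Y$ is $P$-convex, and $g:C\to Z$ is $Q$-convex.

Here $P$-convexity means $\mu f(x)+(1-\mu)f(x')-f(\mu x+(1-\mu)x')\in P$ for $x,x'\in C$, $0\le\mu\le1$. We write $Y^*$ for the continuous dual and $P^*$ for the polar cone, which consists of the $y^*\in Y^*$ that are nonnegative on $P$. Our subject is the system

$$x\in C,\qquad f(x)\in-P,\qquad g(x)\in\operatorname{int}(-Q).\tag{1}$$

Heinecke and Oettli [9, Theorem 1 and Remark 3] proved that (1) is inconsistent exactly when there is a pair $(z^*,t^*)$ with

$$z^*\in Q^*,\qquad t^*\ge0,\qquad(z^*,t^*)\ne0\tag{2}$$

such that, for each finite $W\subset C$ and each $\varepsilon>0$, some $y^*\in P^*$ satisfies

$$t^*-\varepsilon\le\langle y^*,f(x)\rangle+\langle z^*,g(x)\rangle\qquad\forall x\in W.\tag{3}$$

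Their formulation with a convex set $S\subset Y\times Z$ is the case where $C=S$ and $f,g$ are the projections. The theorem needs neither a constraint qualification nor closed data. In exchange, $y^*$ depends on $W$, so that even for $C\subset\mathbb R^n$ the certificate is an uncountable family of multipliers. Our aim is to remove this dependence.

The known certificates that do not depend on $W$ are mainly of two kinds. The first kind keeps the multipliers in $P^*$, but needs closed data, or hypotheses that allow the data to be replaced by their closures. It includes the limiting Lagrangeans of Jeroslow [10] and Borwein [2] in $\mathbb R^n$, and the rules of Thibault [18] and of Jeyakumar, Lee and Dinh [11], [5], which give sequences in reflexive spaces. The second kind uses a hierarchy of functionals, which in general do not belong to $P^*$. It includes lexicographic separation [8], [14] and facial reduction [3], [13]; see [16] for recent work in general vector spaces. For finite-dimensional $Y$, a sequence can also be extracted from (3) by the first countability of the astral space of Dudík, Schapire and Telgarsky [6].

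Theorem 1 keeps the hypotheses of [9] and gives one sequence in $P^*$ for a large class of sets $W$. The class contains all sets of countable dimension, for arbitrary $Y,f,g$. It also contains $C$ itself when $X$ is reflexive and the data are closed along the translates of some subspace of finite codimension. Theorem 2 shows that countable dimension is the exact limit for arbitrary data.

For finite-dimensional $Y$ and pointed $P$ we then look for a finite certificate, namely a Laurent polynomial curve of multipliers inside $P^*$. Theorem 3 characterizes the cones for which it always exists. Theorem 4 determines the necessary degree for the semidefinite cone, and up to a factor 2 for products of such cones.

## 2. The general case

Call a convex set $B\subset C$ *admissible* if there is a linear map $\pi:X\to\mathbb R^n$, for some $n\ge0$, with the following property. Every fibre $B\cap\pi^{-1}(u)$ is compact, and the restrictions to it of $\langle y^*,f(\cdot)\rangle$, $y^*\in P^*$, and of $\langle z^*,g(\cdot)\rangle$, $z^*\in Q^*$, are lower semicontinuous. Call $W\subset C$ *σ-admissible* if it is covered by countably many admissible sets. There are two main examples.

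(A) If $W$ has *countable dimension*, i.e., if it is covered by countably many finite-dimensional subspaces $E_m$, then $W$ is σ-admissible for all $f$ and $g$. Take $B=C\cap E_m$ and $\pi$ injective on $E_m$, so that each fibre has at most one point.

(B) Let $X$ be a reflexive Banach space with its weak topology. Suppose that, for some linear $\pi:X\to\mathbb R^n$, the sets $C\cap\pi^{-1}(u)$ are closed and the above functions are lower semicontinuous on each of them. Intersecting $C$ with closed balls shows that $C$ is σ-admissible. The usual setting of closed data is the case $n=0$.

**Theorem 1.** Conditions (i) and (ii) below are equivalent.

(i) System (1) is inconsistent.

(ii) There is a pair $(z^*,t^*)$ satisfying (2) such that every σ-admissible $W\subset C$ admits a sequence $(y_k^*)$ in $P^*$ with

$$t^*\le\liminf_{k\to\infty}\big(\langle y_k^*,f(x)\rangle+\langle z^*,g(x)\rangle\big)\qquad\forall x\in W.\tag{4}$$

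Without semicontinuity, it is not enough to check (4) on a countable dense set. The following selection lemma takes the place of such an argument. It is in the spirit of Klee's theorem that a family of convex sets in $\mathbb R^n$ has a common point if each countable subfamily has one (cf. the survey [4]).

**Lemma 1.** Let $\mathcal U$ be an ultrafilter on a set $I$, and let $A_i$ $(i\in I)$ be convex subsets of a finite-dimensional affine space $E$. Suppose that $\{i\mid u\notin A_i\}\in\mathcal U$ for every $u\in E$. Then there is a countable family $\mathcal V\subset\mathcal U$ such that each of the sets $\{i\mid u\notin A_i\}$ contains a member of $\mathcal V$.

*Proof.* We use induction on $n=\dim E$. The case $n=0$ is trivial, so let $n\ge1$. Fix a countable base of open sets of $E$, and for $U$ in this base put $V_U:=\{i\mid A_i\cap U=\emptyset\}$. Let $L$ be the set of points $u$ such that $V_U\notin\mathcal U$ for every basic $U\ni u$.

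Suppose that $L$ contains affinely independent points $u_0,\dots,u_n$, and let $\bar u$ be their barycentre. There are basic sets $U_j\ni u_j$ such that $\bar u\in\operatorname{conv}\{u_0',\dots,u_n'\}$ whenever $u_j'\in U_j$. Since $\mathcal U$ is an ultrafilter, it contains the set of those $i$ for which $A_i$ meets every $U_j$. For these $i$ we have $\bar u\in A_i$, contrary to the hypothesis.

Hence $L$ lies in a hyperplane $H$ of $E$. The induction hypothesis, applied to the sets $A_i\cap H$, gives a countable family that serves all $u\in H$. The sets $V_U$ that belong to $\mathcal U$ serve all $u\notin H$. q.e.d.

*Proof of Theorem 1.* a) Assume (ii), and let $x$ solve (1). Taking $W=\{x\}$ we get $0\le t^*\le\langle z^*,g(x)\rangle\le0$, and the last inequality is strict if $z^*\ne0$. Thus $(z^*,t^*)=0$, which (2) excludes.

b) Assume (i). We choose $(z^*,t^*)$ as in [9]. Let $D:=\{x\in C\mid f(x)\in-P\}$. If $D$ is empty, put $z^*=0$ and $t^*=1$. Otherwise $g(D)+Q$ is nonempty, convex and disjoint from $\operatorname{int}(-Q)$. Separation then gives $z^*\in Q^*\setminus\{0\}$ that is nonnegative on $g(D)$, and we put $t^*=0$. In both cases (2) holds, and the convex function $\gamma(x):=\langle z^*,g(x)\rangle-t^*$ satisfies

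$$\gamma(x)\ge0\qquad\forall x\in D.\tag{5}$$

For $y^*\in P^*$ let $h(x,y^*):=\langle y^*,f(x)\rangle+\gamma(x)$. This function is convex in $x$ and affine in $y^*$. If $x\in C\setminus D$, then some $y^*\in P^*$ is positive at $f(x)$, because $P$ is closed and $Y$ is locally convex. Together with (5) this gives

$$\sup_{y^*\in P^*}h(x,y^*)\ge0\qquad\forall x\in C.\tag{6}$$

c) Let $K_1,\dots,K_r$ be nonempty fibres of admissible sets, let $K$ be their union, and let $\varepsilon>0$. We claim that $h(\cdot,y^*)\ge-\varepsilon$ on $K$ for some $y^*\in P^*$. This follows by a minimax argument of Fan's type [7].

Let $\Delta$ be the unit simplex of $\mathbb R^r$. On the compact space $\Omega:=\Delta\times K_1\times\dots\times K_r$ consider the lower semicontinuous functions

$$H_{y^*}(\mu,x_1,\dots,x_r):=\sum_i\mu_ih(x_i,y^*)\ \ge\ h\Big(\sum_i\mu_ix_i,\,y^*\Big).$$

By (6) the open sets $\{H_{y^*}>-\varepsilon\}$ cover $\Omega$. Let $y_1^*,\dots,y_l^*$ give a finite subcover, and put $v(x):=(h(x,y_j^*))_{j\le l}\in\mathbb R^l$.

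In a convex combination of vectors $v(x)$, $x\in K$, group the terms according to the sets $K_i$. Since $K_i$ and $h(\cdot,y_j^*)$ are convex, the combination is componentwise at least $(H_{y_j^*}(\omega))_{j\le l}$ for some $\omega\in\Omega$. So $\operatorname{conv}v(K)$ is disjoint from $(-\infty,-\varepsilon]^l$. Separation gives $a_j\ge0$ with $\sum a_j=1$ and $\sum a_jh(x,y_j^*)\ge-\varepsilon$ on $K$. The claim holds with $y^*=\sum a_jy_j^*$.

d) Let $W\subset\bigcup_mB_m$, where $B_m$ is admissible with map $\pi_m$. Let $I$ be the set of pairs $i=(\mathcal F,\varepsilon)$, where $\mathcal F$ is a finite family of fibres of the sets $B_m$ and $\varepsilon>0$. Direct $I$ by increasing $\mathcal F$ and decreasing $\varepsilon$, and let $\mathcal U$ be an ultrafilter containing all tails of $I$.

For $i=(\mathcal F,\varepsilon)$ choose, by c), $\eta_i^*\in P^*$ with $h(\cdot,\eta_i^*)\ge-\varepsilon$ on all members of $\mathcal F$. The sets

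$$A_i^m:=\pi_m\big(\{x\in B_m\mid h(x,\eta_i^*)<-\varepsilon\}\big)$$

are convex, and $u\notin A_i^m$ as soon as $\mathcal F$ contains the fibre of $B_m$ over $u$. For each $m$, Lemma 1 therefore gives a countable family $\mathcal V_m\subset\mathcal U$.

Enumerate the members of all $\mathcal V_m$, together with the sets $\{(\mathcal F,\varepsilon)\mid\varepsilon\le1/l\}$, $l\in\mathbb N$, as $V_1,V_2,\dots$ All of them belong to $\mathcal U$, so we can choose $i_k=(\mathcal F_k,\varepsilon_k)\in V_1\cap\dots\cap V_k$. Put $y_k^*:=\eta_{i_k}^*$. Then $\varepsilon_k\to0$. If $x\in B_m$, then for all large $k$ we have $\pi_mx\notin A^m_{i_k}$, and hence $h(x,y_k^*)\ge-\varepsilon_k$. This proves (4). q.e.d.

**Remarks**

1) For finite $W$, every $y_k^*$ with large $k$ satisfies (3). So Theorem 1 contains the theorem of [9]. In example (B) with $n=0$, (4) is a sequential Lagrangean condition of the kind found in [5].

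2) The estimate in (4) need not be uniform, even on a compact interval. Let $C=[0,1]$, $P=Q=\mathbb R_+$, $g=-1$, $f(0)=1$, and $f(x)=x$ for $x>0$. Then (1) is inconsistent, but the infimum over $C$ of the right side of (3) equals $-z^*<t^*$. Replacing $f$ by its closure makes this system consistent.

3) Let $X=\mathbb R^n$, $Y=\mathbb R^T$ and $P=\mathbb R^T_+$, so that $f$ is an arbitrary family $(f_t)_{t\in T}$ of convex functions. Then (4) can be achieved for $W=C$ with *at most $n+1$ nonzero components in each $y_k^*$*. Indeed, we may take the fibres in c) to be points $x_1,\dots,x_r$. By (5) and convexity, the compact convex sets

$$\Big\{\sum\mu_ix_i\ \Big|\ \mu\in\Delta,\ \sum\mu_if_t(x_i)\le0\Big\}\quad(t\in T),\qquad\Big\{\sum\mu_ix_i\ \Big|\ \mu\in\Delta,\ \sum\mu_i\gamma(x_i)\le-\varepsilon\Big\}$$

have no common point. By Helly's theorem, a subfamily with at most $n+1$ members has none. The cover of $\Omega$ can then be formed with functionals supported on the indices $t$ of this subfamily. Helly's theorem is put to a similar use in [2].

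The next result shows that example (A) cannot be enlarged.

**Theorem 2.** For fixed $X$, $C$ and $W\subset C$, conditions (i) and (ii) below are equivalent.

(i) $W$ has countable dimension.

(ii) For all $Y,Z,P,Q,f,g$ for which (1) is inconsistent, there are a pair $(z^*,t^*)$ and a sequence in $P^*$ satisfying (2) and (4).

*Proof.* By Theorem 1 and (A), (i) implies (ii). If (i) fails, $W$ contains an uncountable affinely independent set $T$. Extend it to an affine basis $T'$ of $X$. Let $Y=\ell^2(T')$ and $P=\{0\}$, and let $f(x)$ be the vector of barycentric coordinates of $x$. Let $Z=\mathbb R$, $Q=\mathbb R_+$ and $g=-1$. The map $f$ is affine and never zero, so (1) is inconsistent.

Every element of $\ell^2(T')$ has countable support. Hence, for any sequence $(y_k^*)$, there is $x\in T$ with $\langle y_k^*,f(x)\rangle=0$ for all $k$. At this point (4) reads $t^*\le-z^*$, which contradicts (2). q.e.d.

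## 3. Polynomial multipliers

In this section and the next, $Y$ is a Euclidean space of dimension $N\ge1$ and $P$ is pointed, i.e., $P\cap-P=\{0\}$. Pointedness can be arranged by factoring out $P\cap-P$. Nothing further is assumed about $C$, $f$ or $g$. We also write $\lambda(y)$ for $\langle\lambda,y\rangle$.

A *polynomial multiplier of degree at most $d$* consists of a pair $(z^*,t^*)$ satisfying (2) and a curve

$$y^*(s)=s^{-k}(y_0^*+sy_1^*+\dots+s^dy_d^*),\qquad y_j^*\in Y^*,\quad k\in\{0,\dots,d\},\tag{7}$$

such that $y^*(s)\in P^*$ for all large $s$ and

$$t^*\le\lim_{s\to\infty}\big(\langle y^*(s),f(x)\rangle+\langle z^*,g(x)\rangle\big)\qquad\forall x\in C.\tag{8}$$

The limit may be $+\infty$. Such a multiplier is described by finitely many functionals, it serves all of $C$, and its error at each point is $O(1/s)$. As in part a) of the proof of Theorem 1, its existence implies that (1) is inconsistent.

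For the converse we start from lexicographic separation [8], [14]. It leaves us with the task of keeping the curve inside $P^*$.

**Lemma 2.** Let (1) be inconsistent, and put $m:=N+1$. There are functionals $\lambda_1,\dots,\lambda_m$ spanning $Y^*$ with the following properties.

(α) If $F_0:=P$ and $F_j:=F_{j-1}\cap\ker\lambda_j$, then $\lambda_j\ge0$ on $F_{j-1}$.

(β) If numbers $c_j>0$ and integers $d_1>\dots>d_m\ge0$ are such that $w(s):=\sum_jc_js^{d_j}\lambda_j\in P^*$ for all large $s$, then there is a polynomial multiplier of degree at most $d_1$.

*Proof.* Take $(z^*,t^*)$ and $\gamma$ as in (5). The set

$$G:=\{(y,t)\mid y\in f(x)+P\text{ and }t>\gamma(x)\text{ for some }x\in C\}$$

is convex, satisfies $G+(P\times\mathbb R_+)\subset G$, and by (5) does not contain $0$. Since $P$ is pointed,

$$K:=\{av\mid a>0,\ v\in G\}\cup\big((P\times\mathbb R_+)\setminus\{0\}\big)$$

is also a convex set not containing $0$.

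Separate $0$ from $K$ by a nonzero functional $\ell_1$. Then separate $0$ from $K\cap\ker\ell_1$ inside $\ker\ell_1$, and continue in this way, choosing any nonzero functional once the intersection is empty. This gives a basis $\ell_1,\dots,\ell_m$ of $(Y\times\mathbb R)^*$ such that, for each $v\in K$, the first nonzero number among the $\ell_j(v)$ is positive. Write $\ell_j(y,t)=\lambda_j(y)+\tau_jt$. The $\lambda_j$ span $Y^*$, and (α) holds because $(y,0)\in K$ for $y\in P\setminus\{0\}$.

Since $(0,1)\in K$, the first nonzero $\tau_j$, say $\tau_a$, is positive. Given $w(s)$ as in (β), put $y^*(s):=w(s)/(c_a\tau_as^{d_a})$. For $x\in C$ and $t>\gamma(x)$ we have $\sum_jc_js^{d_j}\ell_j(f(x),t)>0$ for large $s$. After division by $c_a\tau_as^{d_a}$ this reads $\langle y^*(s),f(x)\rangle+(1+o(1))t>0$. Letting $s\to\infty$ and then $t\downarrow\gamma(x)$, we obtain (8). q.e.d.

**Theorem 3.** For a closed pointed convex cone $P$ in the Euclidean space $Y$, conditions (i)–(iii) below are equivalent.

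(i) Every inconsistent system (1) with constraint cone $P$ has a polynomial multiplier.

(ii) For every linear subspace $L\subset Y$ and every $\lambda\in(P\cap L)^*$, the system with $C=L$, $f(x)=-x$, $g=\lambda$, $Q=\mathbb R_+$ has a polynomial multiplier.

(iii) For every linear subspace $L\subset Y$ and every $\lambda\in(P\cap L)^*$ there are $c,\theta>0$ with

$$\lambda(y)\ge-c\operatorname{dist}(y,L)^\theta\qquad\forall y\in P,\ \|y\|\le1.\tag{9}$$

*Proof.* a) The systems in (ii) are inconsistent, so (i) implies (ii).

b) Assume (ii), and take a multiplier (7) for $L$ and $\lambda$. Setting $x=0$ in (8) gives $t^*=0$, so we may normalize $z^*=1$. Applying (8) to $\pm x$ shows that $y^*(s)\to\lambda$ on $L$. By (7) there are $c,s_0\ge1$ such that, for $s\ge s_0$,

$$y^*(s)\in P^*,\qquad\|(\lambda-y^*(s))|_L\|\le c/s,\qquad\|\lambda-y^*(s)\|\le cs^d.$$

Let $y\in P$, $\|y\|\le1$, and $\delta:=\operatorname{dist}(y,L)$. We may assume $\delta>0$. Splitting $y$ into its components in $L$ and $L^\perp$ gives

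$$\lambda(y)\ge\langle\lambda-y^*(s),y\rangle\ge-c/s-cs^d\delta.$$

The choice $s=s_0\delta^{-1/(d+1)}$ yields (9) with $\theta=1/(d+1)$.

c) Assume (iii), let (1) be inconsistent, and take $\lambda_1,\dots,\lambda_m$ from Lemma 2. By (α), we can apply (9) to $\lambda_j$ and $L=\bigcap_{i<j}\ker\lambda_i$. The distance from $y$ to this subspace is at most a constant times $\max_{i<j}|\lambda_i(y)|$. So there are $c\ge1$ and an integer $q\ge1$ such that all unit vectors $y\in P$ satisfy $|\lambda_j(y)|\le c$ for every $j$, and

$$\lambda_1(y)\ge0,\qquad\lambda_j(y)\ge-c\Big(\max_{i<j}|\lambda_i(y)|\Big)^{1/q}\quad(2\le j\le m).\tag{10}$$

Put $d_{m+1}:=0$, and for $j=m,\dots,1$ put

$$b_j:=q(d_{j+1}+1),\qquad d_j:=b_j+d_{j+1}+1.$$

Both $b_j$ and $d_j$ are positive and strictly decreasing in $j$. As the $\lambda_j$ span $Y^*$, every sufficiently large $s$ satisfies $s>2mc$ and $\max_j|\lambda_j(y)|>1/s$ for all unit vectors $y$.

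Fix such an $s$ and a unit vector $y\in P$, and let $j$ be the least index with $|\lambda_j(y)|>s^{-b_j}$. For $2\le i\le j$ we have $\max_{l<i}|\lambda_l(y)|\le s^{-b_{i-1}}$. Hence (10) gives

$$\lambda_i(y)\ge-cs^{-d_i-1}\qquad(1\le i\le j).$$

Since $cs^{-d_j-1}<s^{-b_j}$, it follows that $\lambda_j(y)>s^{-b_j}$. Estimating the terms with $i<j$, $i=j$ and $i>j$ separately, we get

$$\sum_is^{d_i}\lambda_i(y)\ \ge\ -\frac{mc}s+s^{d_{j+1}+1}-mc\,s^{d_{j+1}}\ >\ 0.$$

Thus $\sum_is^{d_i}\lambda_i\in P^*$, and (β) gives a polynomial multiplier. q.e.d.

**Remarks**

1) Condition (iii) holds if $P$ is semialgebraic. Łojasiewicz's inequality [1, Corollary 2.6.7] states that if $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^q\le c|\psi|$ for some $c>0$ and some integer $q\ge1$. Apply it to $\varphi=\max(-\lambda,0)$ and $\psi=\operatorname{dist}(\cdot,L)$ on $\{y\in P\mid\|y\|\le1\}$. The data $C,f,g$ need not be semialgebraic.

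2) Condition (iii) fails for the exponential cone $\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_3\ge y_2e^{y_1/y_2}\}$, whose non-Hölderian error bounds are studied in [12]. Take $L=\{y_3=0\}$, $\lambda(y)=-y_2$, and the points $\frac12(-1,\varepsilon,\varepsilon e^{-1/\varepsilon})$ with $\varepsilon\downarrow0$. The corresponding linear system has a sequence of multipliers but no polynomial multiplier.

## 4. The semidefinite case

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, and let $\mathbb S^n_+$ be the cone of positive semidefinite matrices. We now take

$$Y=\mathbb S^{n_1}\times\dots\times\mathbb S^{n_p}\times\mathbb R^{n_0},\qquad P=\mathbb S_+^{n_1}\times\dots\times\mathbb S_+^{n_p}\times\{0\},$$

with $p\ge1$ and $n_0\ge0$. Blocks of order one represent scalar inequalities, and the last factor represents equations. Put

$$N:=\dim Y,\qquad\kappa:=\sum_{i=1}^p(n_i-1),\qquad r:=\#\{i\ge1\mid n_i\ge2\}.$$

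Let $d(P)$ be the least $d$ such that every inconsistent system (1) with constraint cone $P$ has a polynomial multiplier of degree at most $d$.

**Theorem 4.** For the cone $P$ above,

$$d(P)\le2^\kappa(N-\kappa),$$

and equality holds if $r\le1$. If $r\ge1$, then $d(P)\ge2^\kappa(N-\kappa-r+1)$. In particular,

$$d(\mathbb S^n_+)=2^{n-2}(n^2-n+2).$$

The square root estimate in the proof is the one behind Sturm's error bounds for linear matrix inequalities [17]. The chain of $2\times2$ minors in the lower bound is modelled on the examples of Khachiyan and Sturm; see [15], [17].

*Proof.* a) *Upper bound.* Let (1) be inconsistent, and take $m$, $\lambda_j$ and $F_j$ from Lemma 2. Each $F_j$ consists of the $y\in P$ whose $i$-th block has its range in a certain subspace $U_{j,i}\subset\mathbb R^{n_i}$, for all $i$. This follows by induction. By (α), $\lambda_j$ acts on the $i$-th factor of $F_{j-1}$ as $y\mapsto\operatorname{tr}(\Lambda y)$, with $\Lambda$ positive semidefinite on $U_{j-1,i}$, and $U_{j,i}$ is the kernel of $\Lambda$.

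Call $j$ *curved* if $\{0\}\ne U_{j,i}\ne U_{j-1,i}$ for some $i$. The dimension of $U_{j,i}$ can drop to a nonzero value at most $n_i-1$ times, so at most $\kappa$ indices are curved.

There is $a>0$ such that, for all $j$ and all unit vectors $y\in F_{j-1}$, with $\delta:=\operatorname{dist}(y,F_j)$,

$$\lambda_j(y)\ge a\delta^2\ \text{ if $j$ is curved},\qquad\lambda_j(y)\ge a\delta\ \text{ otherwise}.\tag{11}$$

To see this, split the $i$-th block of $y$ into parts $y_{11},y_{12},y_{22}$, where the index 1 refers to $U_{j,i}$ and the index 2 to its orthogonal complement in $U_{j-1,i}$. On that complement $\Lambda$ is positive definite, so $\|y_{22}\|\le\operatorname{tr}y_{22}\le\text{const}\cdot\lambda_j(y)$. Semidefiniteness gives $\|y_{12}\|^2\le\operatorname{tr}y_{11}\operatorname{tr}y_{22}$. If $j$ is not curved, no block has a part $y_{12}$. Keeping only the parts $y_{11}$ produces a point of $F_j$, and (11) follows.

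Put $d_m:=0$ and $d_{m-1}:=1$. For $j\le m-2$, put $d_j:=2d_{j+1}$ if $j$ is curved, and $d_j:=d_{j+1}+1$ otherwise. Then $d_j>d_{j+1}$ for all $j<m$, and $d_j\ge2d_{j+1}$ for all curved $j<m$. By downward induction we choose $c_j,\eta_j>0$ such that $w_j(s):=\sum_{i\ge j}c_is^{d_i}\lambda_i$ satisfies

$$\langle w_j(s),y\rangle\ge\eta_j\|y\|\qquad\forall y\in F_{j-1},\ s\ge1.\tag{12}$$

Since $F_m=\{0\}$, the functional $\lambda_m$ is positive on $F_{m-1}\setminus\{0\}$. By compactness, (12) holds for $j=m$ with $c_m=1$.

Suppose that (12) holds for $j+1$. Let $y\in F_{j-1}$ be a unit vector, and put $\delta:=\operatorname{dist}(y,F_j)$ and $\rho:=s^{d_{j+1}}\delta$. Comparing $y$ with its nearest point in $F_j$ gives

$$\langle w_{j+1}(s),y\rangle\ge\eta_{j+1}(1-\delta)-\|w_{j+1}(s)\|\,\delta\ge\eta_{j+1}-A\rho,$$

where $A$ does not depend on $y$ or on $s\ge1$. By (11), $s^{d_j}\lambda_j(y)$ is at least $a\rho^2$ if $j$ is curved, and at least $a\rho$ otherwise. For $c_j$ large enough, both $c_ja\rho^2-A\rho$ and $c_ja\rho-A\rho$ are at least $-\eta_{j+1}/2$ for all $\rho\ge0$. So (12) holds with $\eta_j=\eta_{j+1}/2$.

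Thus $w_1(s)\in P^*$, and (β) gives a multiplier of degree at most $d_1$. The number $d_1$ arises from $1$ by $N-1$ operations. Of these, $l\le\kappa$ are doublings, and the others add one. Hence $d_1\le2^l(N-l)$. This expression is nondecreasing for $l=0,\dots,N-1$, and $\kappa\le N-1$. Therefore $d_1\le2^\kappa(N-\kappa)$.

b) *Lower bound.* As coordinates of $Y$ we use the matrix entries on and above the diagonals, and the components in $\mathbb R^{n_0}$. Put $M:=N-r$. We define a new basis $\lambda_1,\dots,\lambda_N$ of $Y^*$.

If $r=0$, take the coordinates in any order. If $r\ge1$, list the $\kappa$ pairs $(i,l)$ with $1\le i\le p$ and $1\le l<n_i$. For the $\nu$-th pair, let $\alpha_\nu,\beta_\nu,\omega_\nu$ be the entries $(l,l)$, $(l,n_i)$, $(n_i,n_i)$ of the $i$-th block. Put

$$\lambda_1:=\alpha_1,\qquad\lambda_\nu:=\alpha_\nu+\beta_{\nu-1}\quad(2\le\nu\le\kappa),\qquad\lambda_{\kappa+1}:=\beta_\kappa.$$

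Let $\lambda_{\kappa+2},\dots,\lambda_M$ be the coordinates other than $\beta_\kappa$, the $\alpha_\nu$ and the $\omega_\nu$. They include $\beta_1,\dots,\beta_{\kappa-1}$. Let $\lambda_{M+1},\dots,\lambda_N$ be the $r$ distinct coordinates among the $\omega_\nu$.

For $y\in P$ the vector $(\lambda_1(y),\dots,\lambda_M(y))$ is lexicographically nonnegative. Indeed, $\alpha_\nu(y)=0$ implies $\beta_\nu(y)=0$. So if $\nu\le\kappa$ and $\lambda_1,\dots,\lambda_{\nu-1}$ vanish at $y$, then $\lambda_\nu(y)=\alpha_\nu(y)\ge0$. If $\lambda_1,\dots,\lambda_\kappa$ all vanish at $y$, then so do all off-diagonal entries, and every coordinate of $y$ is nonnegative.

Now let $X=Y\times\mathbb R$, $Z=\mathbb R$, $Q=\mathbb R_+$, $f(y,t)=y$, $g(y,t)=t$, and

$$C:=\{(y,t)\mid(\lambda_1(y),\dots,\lambda_M(y),t)\text{ is lexicographically nonnegative}\}.$$

If $(y,t)\in C$ and $y\in-P$, then $\lambda_1(y)=\dots=\lambda_M(y)=0$, and so $t\ge0$. Hence (1) is inconsistent.

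Consider any polynomial multiplier (7) for this system. Since $0\in C$, we have $t^*=0$ and may take $z^*=1$. Write $y^*(s)=\sum_jp_j(s)\lambda_j$. The $p_j$ are Laurent polynomials with exponents between $-k$ and $d-k$, and $\deg p_j$ denotes the largest exponent that occurs. Let $(e_j)$ be the basis of $Y$ dual to $(\lambda_j)$. For each $R\in\mathbb N$, the set $C$ contains the points

$$(\pm e_j,0)\quad(j>M),\qquad(e_M,-R),\qquad(e_j-Re_{j+1},0)\quad(j<M).\tag{13}$$

Inserting them in (8), we find that $p_j\to0$ for $j>M$ and that $p_M\to+\infty$. By downward induction, $p_j/p_{j+1}\to+\infty$ for $j<M$. Consequently

$$\deg p_1>\deg p_2>\dots>\deg p_M\ge1.\tag{14}$$

*Case 1: $r=0$.* Then $\kappa=0$ and $M=N$, and (14) gives $d\ge\deg p_1\ge N$.

*Case 2: $r\ge1$.* Let $1\le\nu\le\kappa$, and expand $y^*(s)$ in the coordinates. The coefficient of $\alpha_\nu$ is $p_\nu$. The coefficient $u$ of $\beta_\nu$ is $p_{\nu+1}$, plus one of $p_{\kappa+2},\dots,p_M$ if $\nu<\kappa$. So $\deg u=\deg p_{\nu+1}$ by (14). The coefficient $v$ of $\omega_\nu$ is some $p_j$ with $j>M$, and thus tends to $0$.

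Since $y^*(s)\in P^*$, we have $u^2\le4p_\nu v$ for large $s$. Hence $v\ne0$ and $\deg v\le-1$, which forces $k\ge1$. Comparing degrees gives $2\deg p_{\nu+1}\le\deg p_\nu-1$, that is,

$$\deg p_\nu+1\ge2(\deg p_{\nu+1}+1).$$

By (14), $\deg p_{\kappa+1}\ge M-\kappa$. Altogether,

$$d\ge\deg p_1+k\ge\deg p_1+1\ge2^\kappa(M-\kappa+1)=2^\kappa(N-\kappa-r+1).$$

For $r\le1$ the lower bound agrees with a). The formula for $\mathbb S^n_+$ is the case $\kappa=n-1$, $N=n(n+1)/2$. q.e.d.

**Remarks**

1) Each block of order at least two contributes at least 2 to $N-\kappa$. So the two bounds in Theorem 4 differ by a factor smaller than 2.

2) The lower bound persists for compact $C$ and linear $f,g$. Multiply the countably many points (13) by positive numbers so that they form a null sequence $(v_l)$. The set $\{\sum\mu_lv_l\mid\mu_l\ge0,\ \sum\mu_l\le1\}$ is compact and convex. It is contained in $C$, since a convergent sum of lexicographically nonnegative vectors is lexicographically nonnegative. Part b) applies to this set without change.

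## 5. Characterization of weakly efficient points

We return to the assumptions of Section 1, with $D=\{x\in C\mid f(x)\in-P\}$. A point $x^0\in D$ is *weakly efficient* if no $x\in D$ satisfies $g(x)-g(x^0)\in\operatorname{int}(-Q)$. In the following two situations, the finite test sets in the Corollary of [9] can be dispensed with.

**Corollary.** Let $x^0\in D$.

a) Let $C$ be σ-admissible, for instance any convex set of countable dimension. Then $x^0$ is weakly efficient if and only if there are $z^*\in Q^*\setminus\{0\}$ and a sequence $(y_k^*)$ in $P^*$ with

$$\langle z^*,g(x^0)\rangle\le\liminf_{k\to\infty}\big(\langle y_k^*,f(x)\rangle+\langle z^*,g(x)\rangle\big)\qquad\forall x\in C.$$

Every such sequence satisfies $\langle y_k^*,f(x^0)\rangle\to0$.

b) Let $C$ be arbitrary, let $Y$ be Euclidean, and let $P$ be pointed and satisfy condition (iii) of Theorem 3. Then the same characterization holds with a curve of the form (7), lying in $P^*$ for large $s$, in place of the sequence. For the cones of Section 4 one can take $d\le2^\kappa(N-\kappa)$.

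*Proof.* Weak efficiency means that (1) is inconsistent when $g$ is replaced by $g-g(x^0)$. Apply Theorem 1 with $W=C$ for a), and Theorems 3 and 4 for b). Since $f(x^0)\in-P$, inserting $x=x^0$ in (4) or (8) shows that $t^*=0$ and that the values of the multipliers at $f(x^0)$ tend to $0$. By (2) we then have $z^*\ne0$. q.e.d.
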